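\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
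\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\xx}{\mathbf{x}}\newcommand{\qq}{\mathbf{q}}\newcommand{\pp}{\mathbf{p}}
\newcommand{\ee}{\mathbf{e}}\newcommand{\rr}{\mathbf{r}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\uu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}\newcommand{\ww}{\mathbf{w}}
\newcommand{\zz}{\mathbf{z}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\xt}{\tilde{\xx}}\newcommand{\xh}{\hat{\xx}}
\newcommand{\Dh}{\hat{\bD}}\newcommand{\Gh}{\hat{\bG}}\newcommand{\Yh}{\hat{\bY}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\avg}{\bar{\nabla}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{Diag}

\title[Finite-Data Convergence of Hamiltonian Operator Inference]{Finite-Data Convergence of Canonical and Noncanonical Hamiltonian Operator Inference}
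\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Error estimates for Hamiltonian operator inference are established which hold for any finite set of snapshots, without a rank hypothesis. With a suitable data-driven basis and regularization, the inferred operators converge at a rate fixed by the singular values of the data alone, with absolute constants. This rate is the geometric mean of the leading singular values, and it is optimal up to a constant factor in the number of modes, even among intrusive methods. The resulting bounds on the reduced solutions have mesh-independent constants for several Hamiltonian partial differential equations.
\end{abstract}

\maketitle

\section{Introduction}

Surrogates used in design, control and digital twins are seldom checked against the simulations they replace, so their value depends on guarantees which can be given in advance. For a conservative system, a reduced order model (ROM) should also retain the Hamiltonian form of the full order model (FOM), and it must often be built without access to the FOM code. Operator inference (OpInf) \cite{PW} addresses the second requirement by fitting reduced operators to snapshots projected on a basis, usually obtained by Proper Orthogonal Decomposition (POD). Its Hamiltonian variants \cite{SWK,GT} address the first by restricting the fit to symmetric or skew-symmetric matrices.

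The accompanying guarantees are less developed. Gruber and Tezaur reduce canonical and noncanonical Hamiltonian OpInf to a linear solve \cite[Theorem 3.1]{GT}. They prove that its solution tends to the intrusively projected operator as the time step tends to zero and the basis size tends to the full dimension $N$, provided the snapshot matrices have maximal rank \cite[Theorems 4.4 and 4.5]{GT}. This limit gives no information about a model of small size, and estimates for limited data are left open in \cite[Remark 4.7]{GT}. Such estimates are the subject of this paper. The closest earlier work is reviewed first.

\medskip
\noindent{\bf Error estimates for OpInf.} Geng \textit{et al.} bound the state error of inferred gradient \cite{GSJKW} and port-Hamiltonian \cite{GJKW} systems at fixed basis size, and related estimates appear in \cite{GT2}. The bounds in \cite{GSJKW,GJKW} contain the residual of the fit, and their Gronwall constants depend on the learned operator. Neither quantity is estimated there, so no rate of convergence follows. For linear time-invariant systems, Rettberg \textit{et al.} \cite{RNSKFU} express the operator error through the pseudoinverse of a full-rank data matrix. They observe that a vanishing projection error does not suffice for convergence, because the regression deteriorates at the same time.

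\medskip
\noindent{\bf Exact recovery.} Re-projection \cite{Peh,GT2} and designed initial conditions \cite{RSS} recover intrusive operators exactly. These techniques query the FOM at states chosen by the user, which is not possible when only a recorded set of trajectories is available.

\medskip
\noindent{\bf Structured approximation.} Intrusive methods reduce a Poisson matrix by a congruence, either orthogonal \cite{GWW} or oblique \cite{CBG}, and their error bounds involve the projection errors of both states and gradients. A congruence is also used here, but it is constructed with tools from the theory of triangular operators: the completion argument of Parrott \cite{Par}, which is related to Arveson's distance formula \cite{Arv}, and triangular factors in the role of outer functions, as in Pisier \cite{Pis}. These are combined with a volume comparison of the kind used for greedy and pivoted algorithms \cite{DPW,LS,Gil}.

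\medskip
\noindent{\bf Contributions of this manuscript.} Let $\sigma_i$ be the singular values of the snapshots being fitted, let $\varepsilon$ bound the defect in the data, and set $d(\varepsilon)=\sum_i\ln\max(1,\sigma_i/\varepsilon)$. The present work provides the following.
\begin{itemize}
\item A convergence theorem for finite data (Theorem~\ref{thm:main}). With at most $n$ modes, the inferred operator matches the FOM operator on the snapshots to within $11\varepsilon\exp(8d(\varepsilon)/n)$ in the spectral norm. This does not depend on $N$, on the norm of the FOM operator, or on the rank and conditioning of the regressors. A Frobenius-norm version, with a uniformly bounded operator, holds for the regularized linear solve of \cite{GT}.
\item State error bounds in which neither the learned operator nor its residual appears (Theorems~\ref{thm:NC} and \ref{thm:C}), and a bound for unseen initial conditions (Theorem~\ref{thm:pred}).
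\item A lower bound which matches the operator estimate up to the constants $8$ and $11$, and which applies to intrusive models as well (Theorem~\ref{thm:lower}).
\end{itemize}
In exchange, the basis must contain a subspace computed from the data. Section~\ref{subsec:nonsep} shows that some condition on the basis is unavoidable.

Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:method} constructs the bases and inference procedures. These are analyzed in Section~\ref{sec:analysis} and applied to model problems in Section~\ref{sec:examples}. Section~\ref{sec:concl} discusses what remains open, and technical proofs are collected in the appendices.

\section{Preliminaries}\label{sec:pre}

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\norm{\cdot}$ is the spectral norm. A basis is a matrix $\bU\in\mathbb{R}^{N\times n'}$ with orthonormal columns, and $\bP=\bU\bU\tp$, $\bP^\perp=\bI-\bP$.

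\subsection{Hamiltonian Systems and Snapshot Data}\label{subsec:data}
As in the theorems of \cite{GT}, the FOM is $\dot{\xx}=\bL\nabla H(\xx)$ on $\mathbb{R}^N$ with a constant, possibly singular matrix $\bL=-\bL\tp$. It is canonical when $\xx=(\qq,\pp)$ and $\bL=\bJ$, where $\bJ(\qq,\pp)=(\pp,-\qq)$. The average vector field (AVF) scheme
\[
\frac{\xx^{k+1}-\xx^k}{\Delta t}=\bL\avg H(\xx^k,\xx^{k+1}),\qquad
\avg H(\xx,\xx')=\int_0^1\nabla H\big(\xx+s(\xx'-\xx)\big)\,ds,
\]
conserves $H$ exactly and is used for all ROMs below.

The data are $m$ sequences $(\xx_j^k)_{0\le k\le n_t}$, $1\le j\le m$, covering a time $\tau=n_t\Delta t$. Snapshot matrices have one column for each step of each sequence, and every column is scaled by $\sqrt{\Delta t/m}$. The matrices $\bX$, $\bX_t$ and $\avg H(\bX)$ contain the midpoints $\xx_j^{k+1/2}=(\xx_j^k+\xx_j^{k+1})/2$, the difference quotients and the averaged gradients, respectively. State errors are measured by
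\[
\err(\xx,\xt)^2=\frac1m\sum_{j=1}^m\max_k|\xx_j^k-\xt_j^k|^2 .
\]

Each inference problem considered here has the form
\begin{equation}\label{eq:data}
\bY=\bD\bG+\bE,
\end{equation}
where $\bY,\bG$ are known, $\bD$ is an unknown structured matrix, and $\bE$ is the defect.
\begin{itemize}
\item In the \emph{noncanonical} problem $H$ is known, and $\bD=\bL$, $\bG=\avg H(\bX)$, $\bY=\bX_t$.
\item In the \emph{canonical} problem $H=\frac12\xx\tp\bA\xx+f(\xx)$ with $f$ known, and $\bD=\bA=\bA\tp$, $\bG=\bX$, $\bY=\bJ\tp\bX_t-\avg f(\bX)$.
\item The \emph{mechanical} problem is the canonical one with $H=\frac12|\pp|^2+\frac12\qq\tp\bA_q\qq+f(\qq)$ and $\bA_q\succeq0$. Here $\bD=\bA_q$, and $\bG,\bY,\bE$ are the $\qq$-blocks of the canonical matrices. The $\pp$-block of the canonical defect is denoted by $\bE_p$.
\end{itemize}
The defects vanish when the FOM is integrated by AVF, and they are $O(\Delta t^2)$ for samples of smooth exact trajectories. They may also contain noise.

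\subsection{Previous Hamiltonian Operator Inference}
Let $\Gh=\bU\tp\bG$, $\Yh=\bU\tp\bY$ and $\eta\ge0$. The minimizers of $|\Yh-\Dh\Gh|^2+\eta|\Dh|^2$ subject to $\Dh\tp=\pm\Dh$ are the matrices with this symmetry which satisfy
\begin{equation}\label{eq:lyap}
\bS\Dh+\Dh\bS=\Yh\Gh\tp\pm\Gh\Yh\tp,\qquad \bS=\Gh\Gh\tp+\eta\bI .
\end{equation}
This follows by projecting the gradient $2(\Dh\bS-\Yh\Gh\tp)$ on the constraint space; see also \cite{Hig,GSJKW}. For $\eta=0$, equation \eqref{eq:lyap} is the noncanonical procedure of \cite{GT}. It is also their canonical procedure when $\bU$ is a cotangent lift, meaning that $\bU=\diag(\bar{\bU},\bar{\bU})$.

\subsection{The Entropy of a POD Spectrum}\label{subsec:entropy}
Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $\bY$, extended by zeros. For a tolerance $\varepsilon>0$, an integer $n\ge1$ and a basis size $n'$, define
\begin{equation}\label{eq:defs}
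d(\varepsilon)=\sum_i\ln\max\Big(1,\frac{\sigma_i}{\varepsilon}\Big),\qquad
\zeta=\varepsilon\,e^{8d(\varepsilon)/n},\qquad
\omega(s)^2=n's^2+\sum_i\min(\sigma_i,s)^2 .
\end{equation}
Errors will be bounded by multiples of $\zeta$ and $\omega(\zeta)$, with $n'=O(n)$. Note that $\omega(cs)\le c\,\omega(s)$ for $c\ge1$, and that $\omega(s)^2\le(n'+k)s^2+\sum_{i>k}\sigma_i^2$ for every $k$.

Two choices of parameters are useful. If $n\ge8d(\varepsilon)$, then $\zeta\le e\varepsilon$. If $n=8k$ and $\varepsilon=\max(\sigma_k,\delta)$ for a noise level $\delta$, then $\zeta$ is the geometric mean
\begin{equation}\label{eq:gm}
\zeta=\prod_{i\le k}\max(\sigma_i,\delta)^{1/k}.
\end{equation}
For example, suppose that $\sigma_i\le Ci^{-a}$ with $a>1/2$. Then $d(Ck^{-a})\le a\ln(k^k/k!)\le ak$, and the first choice gives $\omega(\zeta)=O(n^{1/2-a})$. This is the order of the POD projection error itself. If $\sigma_i\le Ce^{-ci}$, the first choice permits $\varepsilon=Ce^{-\sqrt{cn}/2}$, while the second gives $\zeta\le Ce^{-cn/16}$ when $\delta\le Ce^{-ck}$.

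\section{Hamiltonian operator inference}\label{sec:method}

The inference procedures rest on the following result. It produces, from the data alone, a low-rank congruence which is accurate for every operator consistent with the data.

\begin{theorem}\label{thm:compress}
Let $\bG,\bY$ be real matrices of equal size with $N$ rows, let $\varepsilon>0$, and let $n\ge1$. There is a matrix $\bQ\in\mathbb{R}^{N\times N}$ of rank at most $n$, depending only on $\bG,\bY,\varepsilon,n$, such that
\[
\norm{(\bD-\bQ\tp\bD\bQ)\bG}\le3\,e^{8d(\varepsilon)/n}\big(\varepsilon+\norm{\bY-\bD\bG}\big)
\qquad\text{for all }\bD\in\mathbb{R}^{N\times N}.
\]
\end{theorem}

Since $\bQ$ acts on both sides of $\bD$, it has to be controlled both in the Euclidean norm and in the norm induced by $\bG$. A POD projector is generally controlled in only one of them. The next lemma, proved in Appendix~\ref{app:tri}, handles both at once.

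\begin{lemma}\label{lem:deflate}
Let $\bT\in\mathbb{R}^{N\times N}$ be symmetric positive definite, and let $\bK\in\mathbb{R}^{N\times N}$ satisfy $\sigma_i(\bK)\le\sigma_i$ for all $i$. For an integer $r\ge0$, put $\gamma=e^{d(\varepsilon)/(r+1)}$. Then there is a matrix $\bZ$ with
\[
\rank(\bI-\bZ)\le r,\qquad \norm{\bZ}\le\gamma,\qquad \norm{\bT\bZ\bT^{-1}}\le\gamma,\qquad \norm{\bK\bZ}\le\gamma\varepsilon .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:compress}]
Let $r=\lfloor n/2\rfloor$, so that $1\le\gamma^4\le e^{8d(\varepsilon)/n}$, and let $\rho=\norm{\bY-\bD\bG}$. Suppose first that $\bG$ has full row rank, and set
\[
\bT=(\bG\bG\tp)^{1/2},\qquad \bK=\bY\bG\tp\bT^{-1}.
\]
The matrix $\bG\tp\bT^{-1}$ has orthonormal columns, so $\sigma_i(\bK)\le\sigma_i$ and $\norm{\bK-\bD\bT}\le\rho$. Moreover, $\norm{\bC\bG}=\norm{\bC\bT}$ for every $\bC$.

Apply Lemma~\ref{lem:deflate} to $(\bT,\bK)$ to obtain $\bZ$, and put $\bPi_1=\bT\bZ\bT^{-1}$. Since $\norm{\bPi_1}\le\gamma$, the lemma also applies to $(\bT^{-1},\bK\tp\bPi_1/\gamma)$. This gives $\bPi_2$ with $\rank(\bI-\bPi_2)\le r$ and
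\[
\norm{\bPi_2}\le\gamma,\qquad\norm{\bT^{-1}\bPi_2\bT}\le\gamma,\qquad\norm{\bK\tp\bPi_1\bPi_2}\le\gamma^2\varepsilon .
\]
Let $\bPi=\bPi_1\bPi_2$ and $\bQ=\bI-\bPi=(\bI-\bPi_1)+\bPi_1(\bI-\bPi_2)$. Then $\rank\bQ\le2r\le n$, $\norm{\bPi}\le\gamma^2$, and
\begin{align*}
\norm{\bD\bPi\bT}&=\norm{\bD\bT\bZ\,(\bT^{-1}\bPi_2\bT)}\le\big(\norm{\bK\bZ}+\rho\norm{\bZ}\big)\gamma\le\gamma^2(\varepsilon+\rho),\\
\norm{\bPi\tp\bD\bT}&\le\norm{\bK\tp\bPi}+\rho\norm{\bPi}\le\gamma^2(\varepsilon+\rho).
\end{align*}
The identity $\bD-\bQ\tp\bD\bQ=\bD\bPi+\bPi\tp\bD-\bPi\tp\bD\bPi$ now yields
\[
\norm{(\bD-\bQ\tp\bD\bQ)\bT}\le(2\gamma^2+\gamma^4)(\varepsilon+\rho)\le3\gamma^4(\varepsilon+\rho).
\]

For general $\bG$, apply this to $[\bG,t\bI]$ and $[\bY,\mathbf0]$ with $t>0$. This leaves $d(\varepsilon)$ unchanged and increases $\rho$ by at most $t\norm{\bD}$. The resulting matrices $\bQ_t$ do not depend on $\bD$, have rank at most $n$, and have norm at most $1+\gamma^2$. Any limit point as $t\to0$ therefore has the required properties.
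\end{proof}

The matrix $\bQ\tp\bD\bQ$ is symmetric, skew-symmetric or positive semidefinite whenever $\bD$ is. It cannot be formed without $\bD$, but its row and column spaces lie in the known range of $\bQ\tp$. Any basis containing this range therefore admits an accurate structured fit.

Two ways of finding such a fit are given below, and in both the basis may be enlarged at will. Algorithm~\ref{alg:lin} retains the linear solve \eqref{eq:lyap} and needs at most $2n$ modes. Algorithm~\ref{alg:stiff} solves a convex problem and needs at most $n$ modes. It is intended for discretized differential operators, whose norm grows under mesh refinement. The matrix $\bB$ encodes whatever is known about the order of the operator, and $\bB=\mathbf0$ is permitted.

\begin{algorithm}[htb]
\caption{Hamiltonian OpInf for bounded operators}\label{alg:lin}
\begin{algorithmic}[1]
\Require Data $\bG,\bY$; tolerance $\varepsilon>0$; integer $n\ge1$; number $\beta>0$ with $\norm{\bD}\le\beta$.
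\Ensure Basis $\bU$ and reduced operator $\Dh=\pm\Dh\tp$ with the symmetry of $\bD$.
\State Compute $\bQ$ from Theorem~\ref{thm:compress} for $\bG,\bY$, and set $\eta=(6\zeta/\beta)^2$.
\State Let $\bP_+$ project on the eigenvectors of $\bG\bG\tp$ with eigenvalue above $\eta$, and let $\bP_-=\bI-\bP_+$.
\State Choose $\bU$ whose span contains the ranges of $\bP_+\bQ\tp$ and $\bP_-\bQ\tp$.
\State Solve \eqref{eq:lyap} for $\Dh$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{Hamiltonian OpInf for stiff operators}\label{alg:stiff}
\begin{algorithmic}[1]
\Require Data $\bG,\bY$; tolerance $\varepsilon>0$; integer $n\ge1$; matrix $\bB\in\mathbb{R}^{N\times N}$ with $\norm{\bD\bB}\le1$.
\Ensure Basis $\bU$ and $\Dh$ in the class of $\bD$ (symmetric, skew-symmetric or positive semidefinite).
\State Compute $\bQ$ from Theorem~\ref{thm:compress} for $\bG_\varepsilon=[\bG,\varepsilon\bB]$ and $\bY_\varepsilon=[\bY,\mathbf0]$.
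\State Choose $\bU$ whose span contains the range of $\bQ\tp$.
\State Minimize $\norm{\bY_\varepsilon-\bU\Dh\bU\tp\bG_\varepsilon}$ over the class, to within $\varepsilon/2$ of the infimum.
\end{algorithmic}
\end{algorithm}

\subsection{Canonical Hamiltonian Systems}\label{subsec:can}
For the canonical problem, Algorithm~\ref{alg:lin} is run with a cotangent lift $\bU=\diag(\bar{\bU},\bar{\bU})$ and returns $\hat{\bA}=\Dh$. The span of $\bar{\bU}$ is generated by the $\qq$- and $\pp$-halves of the vectors required by the algorithm and of the first $n$ POD modes of $\bX_t$. Thus $n'\le12n$, and $|\bP^\perp\bX_t|$ is at most the $n$-mode POD error of $\bX_t$.

For the mechanical problem, Algorithm~\ref{alg:stiff} is run with $\bB=\mathbf0$ and the basis $\bar{\bU}$, which is generated by the range of $\bQ\tp$ and the halves of the same POD modes. In this case $\bU=\diag(\bar{\bU},\bar{\bU})$ and $\hat{\bA}=\diag(\Dh,\bI)$.

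In both cases the ROM is the canonical system for $\xh$ with Hamiltonian $\frac12\xt\tp\bU\hat{\bA}\bU\tp\xt+f(\xt)$, where $\xt=\xx^0+\bU\xh$. Its AVF discretization reads
\begin{equation}\label{eq:CROM}
\frac{\xt^{k+1}-\xt^k}{\Delta t}=\bJ\Big(\bU\hat{\bA}\bU\tp\xt^{k+1/2}+\bP\avg f(\xt^k,\xt^{k+1})\Big),\qquad\xt^0=\xx^0 .
\end{equation}

\subsection{Noncanonical Hamiltonian Systems}
Here either algorithm returns a skew-symmetric $\hat{\bL}=\Dh$. With $\xt=\xx^0+\bU\xh$ and $\hat H(\xh)=H(\xt)$, the ROM $\dot{\xh}=\hat{\bL}\nabla\hat H(\xh)$ of \cite{GT} becomes
\begin{equation}\label{eq:NCROM}
\frac{\xt^{k+1}-\xt^k}{\Delta t}=\bU\hat{\bL}\bU\tp\,\avg H(\xt^k,\xt^{k+1}),\qquad\xt^0=\xx^0 .
\end{equation}
It conserves the true energy $H(\xx^0)$, and its bracket obeys the Jacobi identity because $\hat{\bL}$ is constant.

\section{Analysis}\label{sec:analysis}

The three assumptions of \cite[Section 4]{GT} are replaced by a single condition on the tolerance. The second assumption below is needed only for the noncanonical state estimates.

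\begin{assumption}\label{as:data}
The defect in \eqref{eq:data} satisfies $\norm{\bE}\le\varepsilon$.
\end{assumption}

\begin{assumption}\label{as:semi}
The Hamiltonian is $H(\xx)=\frac\alpha2|\xx|^2+f(\xx)$ for some $\alpha\in\mathbb{R}$. An invertible matrix $\bB$ is known for which $\norm{\bL\bB}\le1$ and $\bB^{-1}\nabla f$ is Lipschitz with constant $\Lambda$.
\end{assumption}

Any system with $\norm{\bL}\le\beta$ and Lipschitz $\nabla H$ satisfies Assumption~\ref{as:semi} with $\alpha=0$ and $\bB=\bI/\beta$. The main result concerns the inferred operators, and it holds for any matrices related by \eqref{eq:data}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:data} hold, let $\zeta,\omega$ be as in \eqref{eq:defs}, and write $\bM=\bU\Dh\bU\tp$.
\begin{enumerate}
\item[(a)] If $\bD\tp=\pm\bD$ and $\norm{\bD}\le\beta$, the output of Algorithm~\ref{alg:lin} satisfies
\[
\norm{\bM}\le12\beta,\qquad|\bY-\bM\bG|\le41\,\omega(\zeta).
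\]
\item[(b)] If $\bD$ is symmetric, skew-symmetric or positive semidefinite and $\norm{\bD\bB}\le1$, the output of Algorithm~\ref{alg:stiff} satisfies
\[
\norm{(\bD-\bM)[\bG,\varepsilon\bB]}\le11\zeta,\qquad\norm{\bM\bB}\le11\zeta/\varepsilon,\qquad|\bY-\bM\bG|\le11\,\omega(\zeta).
\]
In particular, the first two bounds are at most $30\varepsilon$ and $30$ when $n\ge8d(\varepsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\rank\bM'\le n'$, Weyl's inequality gives $\sigma_{i+n'}(\bY-\bM'\bG)\le\sigma_i$. For such $\bM'$ it follows that
\begin{equation}\label{eq:frob}
\norm{\bY-\bM'\bG}\le s\quad\Longrightarrow\quad|\bY-\bM'\bG|\le\omega(s).
\end{equation}
In both parts, let $\bM_*=\bQ\tp\bD\bQ$.

For (b), note that $\norm{\bY_\varepsilon-\bD\bG_\varepsilon}=\norm{[\bE,-\varepsilon\bD\bB]}\le\sqrt2\,\varepsilon$. Since $\bM_*=\bP\bM_*\bP$ and $\bU\tp\bM_*\bU$ is in the class of $\bD$, it competes in the minimization. Theorem~\ref{thm:compress} and $\varepsilon\le\zeta$ then give
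\[
\norm{\bY_\varepsilon-\bM\bG_\varepsilon}\le3(1+\sqrt2)\zeta+\sqrt2\,\varepsilon+\varepsilon/2\le9.5\,\zeta .
\]
The first claim follows by the triangle inequality. The other two follow from $\bY_\varepsilon-\bM\bG_\varepsilon=[\bY-\bM\bG,-\varepsilon\bM\bB]$ and \eqref{eq:frob}.

For (a), put $s=6\zeta=\beta\sqrt\eta$, so that $\norm{(\bD-\bM_*)\bG}\le s$ by Theorem~\ref{thm:compress}. The first step is to replace $\bM_*$ by a bounded matrix. With $\bG^\dagger$ the pseudoinverse, $\bP_+=\bG\bG^\dagger\bP_+$ and $\norm{\bG^\dagger\bP_+}\le\eta^{-1/2}$. Hence $\norm{(\bD-\bM_*)\bP_+}\le\beta$, and so $\norm{\bP_+\bM_*}=\norm{\bM_*\bP_+}\le2\beta$. The matrix
\[
\bM'=\bM_*-\bP_-\bM_*\bP_-=\bM_*\bP_++\bP_+\bM_*\bP_-
\]
therefore has norm at most $2\sqrt2\beta\le3\beta$. It has the symmetry of $\bD$ and its range lies in the span of $\bU$, so $\bM'=\bU\bD'\bU\tp$ for some $\bD'$ with this symmetry. Since $\bP_+\bG\bG\tp\bP_+\preceq\bG\bG\tp$ and $\norm{\bP_-\bG}\le\sqrt\eta$,
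\[
\norm{\bY-\bM'\bG}\le\varepsilon+\norm{(\bD-\bM_*)\bP_+\bG}+\norm{(\bD-\bM')\bP_-\bG}\le\varepsilon+s+4s\le6s .
\]

Next, let $\bR=\Yh-\bD'\Gh=\bU\tp(\bY-\bM'\bG)$, and let $\mu\ge\eta$ be the least eigenvalue of $\bS$. Subtracting $\bS\bD'+\bD'\bS$ from \eqref{eq:lyap} and solving the resulting Lyapunov equation gives
\[
\Dh-\bD'=\int_0^\infty e^{-t\bS}\big(\bR\Gh\tp\pm\Gh\bR\tp-2\eta\bD'\big)e^{-t\bS}\,dt .
\]
For a unit vector $\vv$, it holds that $\int_0^\infty|e^{-t\bS}\vv|^2dt\le1/(2\mu)$ and $\int_0^\infty|\Gh\tp e^{-t\bS}\vv|^2dt\le1/2$. Testing against two unit vectors and applying Cauchy--Schwarz shows that
\begin{equation}\label{eq:pert}
\norm{\Dh-\bD'}\le\mu^{-1/2}\norm{\bR}+\eta\mu^{-1}\norm{\bD'} .
\end{equation}
The right-hand side is at most $6\beta+3\beta$, so $\norm{\bM}\le12\beta$.

Finally, $|\bY-\bM\bG|^2=|\bP^\perp\bY|^2+|\Yh-\Dh\Gh|^2$, and likewise for $\bM'$. The optimality of $\Dh$ and \eqref{eq:frob} give
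\[
|\bY-\bM\bG|^2\le|\bY-\bM'\bG|^2+\eta|\bD'|^2\le\omega(6s)^2+9n's^2\le45\,\omega(s)^2\le41^2\,\omega(\zeta)^2.\qedhere
\]
\end{proof}

\begin{remark}
When $\bG$ has full row rank, part (b) gives $\norm{\Dh-\bU\tp\bD\bU}\le11\zeta/\sigma_{\min}(\bG)$, which is the conclusion of \cite[Theorems 4.4 and 4.5]{GT} with a rate. Those theorems themselves follow from \eqref{eq:pert}, whose derivation needs only $\mu>0$. Indeed, taking $\eta=0$ and $\bD'=\bU\tp\bD\bU$ for an arbitrary basis yields
\[
\norm{\Dh-\bU\tp\bD\bU}\le\big(\norm{\bE}+\norm{\bD}\,\norm{\bP^\perp\bG}\big)/\sigma_{\min}(\bG).
\]
Theorem~\ref{thm:main}(b) involves none of the quantities $\sigma_{\min}(\bG)$, $\norm{\bD}$ and $\norm{\bP^\perp\bG}$.
\end{remark}

Passing from operators to states uses a standard discrete Gronwall estimate.

\begin{lemma}\label{lem:gronwall}
Let $\mathcal A$ be skew-adjoint for an inner product with norm $|\cdot|_*$, and let $0\le\lambda\Delta t\le1$. Suppose that $\ee^0=\mathbf0$ and
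\[
\frac{\ee^{k+1}-\ee^k}{\Delta t}=\mathcal A\ee^{k+1/2}+\bb^k+\rr^k,\qquad|\bb^k|_*\le\frac\lambda2\big(|\ee^k|_*+|\ee^{k+1}|_*\big),\qquad0\le k<n_t.
\]
Then $\max_k|\ee^k|_*\le\sqrt\tau\,3^{\lambda\tau}\big(\Delta t\sum_k|\rr^k|_*^2\big)^{1/2}$.
\end{lemma}

\begin{proof}
Let $a=\lambda\Delta t$. Pairing with $\ee^{k+1}+\ee^k$ gives $(1-a/2)|\ee^{k+1}|_*\le(1+a/2)|\ee^k|_*+\Delta t|\rr^k|_*$. The logarithm of $(1+a/2)/(1-a/2)$ is convex on $[0,1]$, so this ratio is at most $3^a$. Hence $|\ee^{k+1}|_*\le3^a(|\ee^k|_*+\Delta t|\rr^k|_*)$, and the claim follows by iteration and Cauchy--Schwarz.
\end{proof}

In each application below, a step of the ROM has the form $(\bI-\frac{\Delta t}{2}\mathcal A)\xt^{k+1}=\Phi(\xt^{k+1})$, where $\Phi$ has Lipschitz constant $\lambda\Delta t/2$ in $|\cdot|_*$. The inverse of $\bI-\frac{\Delta t}{2}\mathcal A$ has norm at most one, so the step is uniquely solvable by the contraction principle.

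\begin{theorem}\label{thm:NC}
Let Assumptions~\ref{as:data} and \ref{as:semi} hold with $30\Lambda\Delta t\le1$. Suppose that $\hat{\bL}$ is computed either by Algorithm~\ref{alg:lin}, in the case $\bB=\bI/\beta$, or by Algorithm~\ref{alg:stiff} with $n\ge8d(\varepsilon)$. Then the noncanonical ROM \eqref{eq:NCROM} satisfies
\[
\err(\xx,\xt)\le41\sqrt\tau\,3^{30\Lambda\tau}\,\omega(\zeta).
\]
No condition on $n$ is needed when $\Lambda=0$.
\end{theorem}

\begin{proof}
On each trajectory, $\ee^k=\xx^k-\xt^k$ obeys the recursion of Lemma~\ref{lem:gronwall} with $\mathcal A=\alpha\bM$ and
\[
\bb^k=(\bM\bB)\,\bB^{-1}\big(\avg f(\xx^k,\xx^{k+1})-\avg f(\xt^k,\xt^{k+1})\big).
\]
The vectors $\rr^k$ are the unscaled columns of $\bY-\bM\bG$. By Theorem~\ref{thm:main}, $\norm{\bM\bB}\le30$, so $\lambda=30\Lambda$ is admissible. If $\Lambda=0$, then $\bb^k=\mathbf0$ for every $n$. Averaging over the trajectories gives $\err(\xx,\xt)\le\sqrt\tau\,3^{\lambda\tau}|\bY-\bM\bG|$, and Theorem~\ref{thm:main} bounds the last factor.
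\end{proof}

The canonical case is similar. For mechanical systems, no bound on the stiffness matrix is required.

\begin{theorem}\label{thm:C}
Let Assumption~\ref{as:data} hold, let $\nabla f$ be Lipschitz with constant $\Lambda$, and construct the ROM \eqref{eq:CROM} as in Section~\ref{subsec:can}.
\begin{enumerate}
\item[(a)] In the canonical problem, if $\norm{\bA}\le\beta$ and $(12\beta+\Lambda)\Delta t\le1$, then
\[
\err(\xx,\xt)\le\sqrt\tau\,3^{(12\beta+\Lambda)\tau}\big(41\,\omega(\zeta)+|\bP^\perp\bX_t|\big).
\]
\item[(b)] In the mechanical problem, if $(1+\Lambda)\Delta t\le1$, then
\[
\err(\qq,\tilde\qq)\le\sqrt\tau\,3^{(1+\Lambda)\tau}\big(11\,\omega(\zeta)+|\bP^\perp\bX_t|+|\bE_p|\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\bP$ commutes with $\bJ$, the data satisfy \eqref{eq:CROM} up to residuals $\rr^k$ with snapshot matrix
\[
\bP^\perp\bX_t+\bJ\bP\big(\bJ\tp\bX_t-\avg f(\bX)-\bU\hat{\bA}\bU\tp\bX\big).
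\]
By Theorem~\ref{thm:main}, its Frobenius norm is at most the last factor in the respective claim. Part (a) follows from Lemma~\ref{lem:gronwall} with $\mathcal A=0$ and $\lambda=12\beta+\Lambda$.

For (b), let $\bar{\bP}=\bar{\bU}\bar{\bU}\tp$ and $\bM=\bar{\bU}\Dh\bar{\bU}\tp\succeq0$. For $\ee=(\ee_q,\ee_p)$, define
\[
|\ee|_*^2=|\ee_q|^2+\ee_p\tp(\bI+\bM)^{-1}\ee_p,\qquad
\mathcal A\ee=\big(\bar{\bP}\ee_p,\,-(\bI+\bM)\bar{\bP}\ee_q\big).
\]
Then $\langle\ee,\mathcal A\ee\rangle_*=0$ and $|\ee_q|\le|\ee|_*\le|\ee|$. Because $\bM\bar{\bP}=\bM$, the remaining term in the error recursion is
\[
\bb^k=\Big(\mathbf0,\ \bar{\bP}\big(\ee_q^{k+1/2}-\avg f(\qq^k,\qq^{k+1})+\avg f(\tilde\qq^k,\tilde\qq^{k+1})\big)\Big).
\]
Lemma~\ref{lem:gronwall} therefore applies with $\lambda=1+\Lambda$.
\end{proof}

Theorem~\ref{thm:main}(b) also controls $\bD-\bM$ away from the snapshots, which leads to an estimate in the predictive regime. Its proof, in Appendix~\ref{app:proofs}, adapts a leave-one-out argument from ridge regression \cite{MR}.

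\begin{theorem}\label{thm:pred}
Let Assumption~\ref{as:semi} hold with $30\Lambda\Delta t\le1$. Suppose that the $m$ training trajectories and one test trajectory solve the AVF scheme from independent, identically distributed initial states. Let $\bG_0$ be the gradient snapshot matrix of the test trajectory, scaled by $\sqrt{\Delta t}$, and suppose that $\mathbb E[\bB^{-1}\bG_0(\bB^{-1}\bG_0)\tp]$ is finite with eigenvalues $\mu_i$. Fix $\varepsilon>0$ and $\theta\in(0,1)$, and put $\mathcal N=\sum_i\mu_i/(\mu_i+\varepsilon^2)$. If $m\ge2\mathcal N/\theta$ and Algorithm~\ref{alg:stiff} is run with $n\ge8d(\varepsilon)$, then with probability at least $1-\theta$ the test trajectory and its ROM \eqref{eq:NCROM} satisfy
\[
\max_k|\xx^k-\xt^k|\le30\sqrt\tau\,3^{30\Lambda\tau}\Big(\frac2\theta\sum_i\min(\mu_i,\varepsilon^2)\Big)^{1/2}.
\]
\end{theorem}

It remains to ask whether the geometric mean \eqref{eq:gm} could be replaced by a single singular value, as in unconstrained low-rank approximation. The next result, also proved in Appendix~\ref{app:proofs}, shows that the symmetry constraint rules this out.

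\begin{theorem}\label{thm:lower}
Let $s_1\ge s_2\ge\dots>0$, $\varepsilon>0$ and $\theta\in(0,1)$. Let $N>n$ be even, and put $\zeta_*=\theta\prod_{i\le N}\max(s_i,\varepsilon)^{1/N}$.
\begin{enumerate}
\item[(a)] There are $\bD,\bG,\bB\in\mathbb{R}^{N\times N}$ with $\sigma_i(\bD\bG)\le s_i$ and $\norm{\bD\bB}\le1$ such that
\[
\norm{(\bD-\bM)[\bG,\varepsilon\bB]}\ge\zeta_*
\]
for every $\bM$ of rank at most $n$ with the symmetry of $\bD$. The matrix $\bD$ may be taken skew-symmetric or symmetric positive definite.
\item[(b)] Let $\varepsilon\le s_N$ and $\tau=1$. There is a Hamiltonian system with $\norm{\bL}\le1$ and $1$-Lipschitz $\nabla H$, and there are data with $\bE=\mathbf0$ and $\sigma_i(\bX_t)\le s_i$, such that $\err(\xx,\xt)\ge\zeta_*$ for every ROM \eqref{eq:NCROM} with at most $n$ modes and skew-symmetric $\hat{\bL}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $N\le n+2$. If $s_{N+1}\le\varepsilon$, then $\zeta_*=\theta\varepsilon e^{d(\varepsilon)/N}$ with $d$ computed from $(s_i)$. This matches the bound $11\varepsilon e^{8d(\varepsilon)/n}$ of Theorem~\ref{thm:main}(b) apart from the two constants. Moreover, the choice $s_1=1$, $s_2=s_3=\dots=\varepsilon$ gives $\zeta_*=\theta\varepsilon^{1-1/N}$, although one POD mode represents $\bX_t$ to within $\sqrt N\varepsilon$. Thus, for any $n$, the error of the best $n$-mode Hamiltonian ROM can exceed the one-mode POD error by an arbitrarily large factor.
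\end{remark}

\section{Examples}\label{sec:examples}

The hypotheses are now checked on model problems of the kind considered in \cite{GT}. For partial differential equations, coordinates are taken orthonormal in the discrete $L^2$ inner product, so the mass matrix is assumed to be known.

\subsection{Wave Equations and Linear Elasticity}
A symmetric positive semidefinite discretization of the wave equation or of linear elasticity is mechanical with $\Lambda=0$. With nodal quadrature, the sine-Gordon equation is mechanical with $\Lambda=1$. Theorem~\ref{thm:C}(b) then gives the rate \eqref{eq:gm} with Gronwall factor $3^\tau$ or $9^\tau$, on every mesh and without a CFL condition. By comparison, the Lipschitz constant of $\nabla H$, which enters \cite[Theorem 1]{GSJKW}, grows like $h^{-2}$ with the mesh width $h$.

\subsection{A Non-separable Example}\label{subsec:nonsep}
Let $\bL=\bJ$, $H=\qq\cdot\pp$ and $\xx^0=(\qq^0,\mathbf0)\ne\mathbf0$. The solution is $e^t\xx^0$, and every AVF iterate is also a multiple of $\xx^0$. Hence one POD mode has zero projection error. On the line spanned by this mode $\bU\tp\nabla H=0$, so \eqref{eq:NCROM} is stationary for every $\hat{\bL}$. No estimate in terms of the $\sigma_i$ alone can therefore hold for all bases which contain the snapshots. On the other hand, $d(\varepsilon)=\ln(\sigma_1/\varepsilon)$ for $\varepsilon\le\sigma_1$, so $n=16$ gives $\zeta=\sqrt{\sigma_1\varepsilon}$. For $\Delta t\le1/30$, Theorem~\ref{thm:NC} shows that Algorithm~\ref{alg:lin} reaches any accuracy with at most $32$ modes, for every $N$.

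\subsection{Benjamin--Bona--Mahony Equation}
On the circle of length $2\pi$, let $\bL=-(1-\partial_s^2)^{-1}\partial_s$ and $H(x)=\int(x^2/2+x^3/6)\,ds$, both restricted to trigonometric polynomials of a given degree. The choice $\bB=(1-\partial_s^2)^{1/2}$ gives $\norm{\bL\bB}\le1$. Since $\frac1{2\pi}\sum_{k\in\mathbb Z}(1+k^2)^{-1}<1$, the operator $\bB^{-1}$ is a contraction from $L^1$ to $L^2$. With $f=\int x^3/6\,ds$, it follows that
\[
|\bB^{-1}(\nabla f(x)-\nabla f(y))|\le\tfrac12\norm{x^2-y^2}_{L^1}\le R\,|x-y|\qquad\text{for }|x|,|y|\le R .
\]
For one training trajectory, take $R=1+\max_k|\xx^k|$ and precompose $\nabla f$ with the projection on this ball. The proof of Theorem~\ref{thm:NC} uses only the Lipschitz bound, so it applies with $\alpha=1$ and $\Lambda=R$. Once the resulting error bound is at most one, the computed solution stays in the ball and solves the unmodified ROM. None of the constants depends on the number of Fourier modes.

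\section{Conclusions and Future Work}\label{sec:concl}

Hamiltonian OpInf has been shown to converge from finite, possibly rank-deficient data, at an essentially optimal rate determined by the snapshot singular values. The basis and the regularization are computed from the same data, and no further access to the FOM is needed.

Some limitations remain. The constants have not been optimized, the basis construction uses dense factorizations of size $N$, and no numerical study has been made. The state estimates are mesh-independent only for the semilinear and mechanical classes above. For the Korteweg--de Vries equation, or for general non-separable canonical systems, their Gronwall constants still depend on the mesh. It would be valuable to treat these cases, as well as state-dependent Poisson matrices and prediction beyond the training interval.

\appendix

\section{Low-Rank Approximation of Triangular Matrices}\label{app:tri}

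Lemma~\ref{lem:deflate} is deduced from a triangular counterpart of the Eckart--Young theorem. The second half of its proof is the one-row case of Parrott's completion argument \cite{Par}.

\begin{lemma}\label{lem:tri}
Let $\bR\in\mathbb{R}^{N\times N}$ be lower triangular, let $0\le r<N$, and let $\gamma>0$ satisfy $\gamma^{r+1}\ge\sigma_1(\bR)\cdots\sigma_{r+1}(\bR)$. Then there is a lower triangular $\bF$ with $\rank\bF\le r$ and $\norm{\bR-\bF}\le\gamma$.
\end{lemma}

\begin{proof}
Let $\bP_i$ project on the first $i$ coordinates, so that $\bP_i\bR=\bP_i\bR\bP_i$. For a subspace $V$, let $\bP_V^\perp$ be the orthogonal projector on $V^\perp$. Starting from $V=\{0\}$, perform the following stage for $i=1,\dots,N$. As long as $\bC=\bP_i\bR\bP_V^\perp$ has norm greater than $\gamma$, take a leading pair $\uu,\vv$ of unit left and right singular vectors of $\bC$, and adjoin $\vv$ to $V$. Let $V_i$ be the space at the end of stage $i$.

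At each such step, $\uu=\bP_i\uu$ and $\norm{\bC}\vv=\bP_V^\perp\bR\tp\uu$. Thus $\vv\perp V$, and the process terminates. Both $\bR\tp\uu$ and, inductively, $V$ lie in the range of $\bP_i$, so $\vv$ does too. Consequently,
\begin{equation}\label{eq:flag}
V_1\subseteq\dots\subseteq V_N,\qquad V_i\subseteq\operatorname{range}\bP_i,\qquad|\bP_i\bR\zz|\le\gamma|\zz|\quad\text{for }\zz\perp V_i .
\end{equation}

Number the pairs $(\uu_a,\vv_a)$ and the matrices $\bC_a$ in the order chosen. For $b\ge a$, the formula above gives $\uu_a\tp\bR\vv_b=\norm{\bC_a}\,\vv_a\tp\vv_b$. Suppose there were at least $r+1$ pairs, and collect the first $r+1$ left and right vectors in matrices $\bW$ and $\bV$. Then $\bW\tp\bR\bV$ is triangular with diagonal entries above $\gamma$, so
\[
\gamma^{r+1}<\det(\bW\tp\bR\bV)\le\det(\bW\tp\bW)^{1/2}\det(\bV\tp\bR\tp\bR\bV)^{1/2}\le\sigma_1(\bR)\cdots\sigma_{r+1}(\bR).
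\]
The middle step uses Cauchy--Binet and Cauchy--Schwarz. The last uses Hadamard's inequality for the unit columns of $\bW$ and interlacing for the orthonormal columns of $\bV$. This contradiction shows that $\dim V_N\le r$.

Now let $\rr_i\tp$ be the rows of $\bR$. Vectors $\ww_i\in\rr_i+V_i$ will be chosen in turn so that $\sum_{j\le i}(\ww_j\cdot\zz)^2\le\gamma^2|\zz|^2$ for all $\zz$. Given $\ww_1,\dots,\ww_{i-1}$, the function
\[
p(\zz)=\Big(\gamma^2|\zz|^2-\sum_{j<i}(\ww_j\cdot\zz)^2\Big)^{1/2}
\]
is a seminorm. For $\zz\perp V_i$ and $j<i$ it holds that $\ww_j\cdot\zz=\rr_j\cdot\zz$, so \eqref{eq:flag} gives $|\rr_i\cdot\zz|\le p(\zz)$. By the Hahn--Banach theorem, this functional extends from $V_i^\perp$ to a functional $\zz\mapsto\ww_i\cdot\zz$ dominated by $p$, as required. (Since $p^2$ is quadratic, the extension is obtained from a linear solve.)

The matrix $\bF$ with rows $(\rr_i-\ww_i)\tp$ satisfies $\norm{\bR-\bF}\le\gamma$. Its $i$-th row lies in $V_i$, so it is lower triangular and has rank at most $r$.
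\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deflate}]
If $r\ge N$, take $\bZ=\mathbf0$. Otherwise, use orthonormal coordinates in which $\bT=\diag(t_1,\dots,t_N)$ with $t_1\ge\dots\ge t_N$. Let $\bC$ be obtained from $\bK\tp\bK/\varepsilon^2$ by raising all eigenvalues below one to one. Cholesky factorization in reversed order gives $\bC=\bR\tp\bR$ with $\bR$ lower triangular and invertible.

Since $\sigma_i(\bR)\le\max(1,\sigma_i/\varepsilon)$ and $\gamma^{r+1}=e^{d(\varepsilon)}$, Lemma~\ref{lem:tri} applies and provides $\bF$. The matrix $\bZ=\bI-\bR^{-1}\bF$ is lower triangular, $\rank(\bI-\bZ)\le r$, and
\[
\bZ\tp\bC\bZ=(\bR-\bF)\tp(\bR-\bF)\preceq\gamma^2\bI .
\]
As $\bC\succeq\bI$ and $\bC\succeq\bK\tp\bK/\varepsilon^2$, it follows that $\norm{\bZ}\le\gamma$ and $\norm{\bK\bZ}\le\gamma\varepsilon$.

Conjugation by $\bT$ multiplies the entry $Z_{jk}$, $j\ge k$, by $t_j/t_k=e^{-|\ln t_j-\ln t_k|}$. The Fourier transform of the Cauchy density therefore gives
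\[
\bT\bZ\bT^{-1}=\int_{\mathbb R}\bT^{\mathrm{i}s}\,\bZ\,\bT^{-\mathrm{i}s}\,\frac{ds}{\pi(1+s^2)} .
\]
This is an average of unitary conjugates of $\bZ$, so its norm is at most $\gamma$.
\end{proof}

\section{Proofs of Remaining Results}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:pred}]
For $0\le j\le m$, let $\bG_j$ be the gradient snapshot matrix of trajectory $j$, scaled by $\sqrt{\Delta t}$. Put $\bS_j=\bB^{-1}\bG_j(\bB^{-1}\bG_j)\tp$ and $\bW=\sum_{j=1}^m\bS_j+m\varepsilon^2\bI$. Then $\bG_\varepsilon\bG_\varepsilon\tp=\bB\bW\bB\tp/m$. As $\bE=\mathbf0$, Theorem~\ref{thm:main}(b) gives $\norm{(\bL-\bM)\bB\bW^{1/2}}\le30\varepsilon\sqrt m$, and hence
\[
|(\bL-\bM)\bG_0|^2\le(30\varepsilon)^2\,m\tr(\bS_0\bW^{-1}).
\]
Let $\ell=\tr\big(\bS_0(\bW+\bS_0)^{-1}\big)$ and $\bar{\bS}=\sum_{j=0}^m\bS_j$. Exchangeability, followed by Jensen's inequality for a concave trace function, gives
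\[
\mathbb E\,\ell=\frac1{m+1}\,\mathbb E\tr\big(\bar{\bS}(\bar{\bS}+m\varepsilon^2\bI)^{-1}\big)\le\sum_i\frac{\mu_i}{(m+1)\mu_i+m\varepsilon^2}\le\frac{\mathcal N}m .
\]
By Markov's inequality, $\ell\le\mathcal N/(m\theta)\le1/2$ with probability at least $1-\theta$. On this event $\bS_0\preceq(\bW+\bS_0)/2$, so $\bW+\bS_0\preceq2\bW$ and $\tr(\bS_0\bW^{-1})\le2\ell$. Therefore
\[
|(\bL-\bM)\bG_0|^2\le30^2\cdot\frac{2\varepsilon^2\mathcal N}{\theta}\le30^2\cdot\frac2\theta\sum_i\min(\mu_i,\varepsilon^2).
\]
The matrix $(\bL-\bM)\bG_0$ contains the residuals of the test trajectory in \eqref{eq:NCROM}, so the argument for Theorem~\ref{thm:NC} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The following fact is used \cite{Horn,JHL}: any finite list of positive numbers is the list of singular values of a real lower triangular matrix whose diagonal entries all equal their geometric mean.

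For (a), let $a_i=\max(s_i,\varepsilon)$ for $i\le N$, with geometric mean $\bar a$. In the definite case, let $\bK$ be the triangular matrix for this list. In the skew-symmetric case, let $\bK_1,\bK_2$ be the triangular matrices for its two halves, and set
\[
\bK=\begin{pmatrix}\mathbf0&-\bK_2\\ \bK_1&\mathbf0\end{pmatrix},\qquad\text{so that}\qquad\det(z\bI-\bK)=\det(z^2\bI+\bK_1\bK_2).
\]
In both cases $\bK$ has singular values $a_i$, and its eigenvalues are $\bar a$ or $\pm\mathrm i\bar a$, respectively. Perturb the diagonals of the triangular matrices slightly and multiply by a constant slightly below one. This makes the eigenvalues distinct and of modulus at least $\theta\bar a=\zeta_*$, still positive or purely imaginary, while $\sigma_i(\bK)\le a_i$.

Hence $\bK=\bW\bm\Theta\bW^{-1}$ with $\bW$ real, where $\bm\Theta$ is positive diagonal or real skew-symmetric and has all singular values at least $\zeta_*$. Set $\bD=\bW\bm\Theta\bW\tp$ and $\bT=(\bW\bW\tp)^{-1}$, so that $\bD\bT=\bK$. If $\bM$ is singular and has the symmetry of $\bD$, the same holds for $\bM'=\bW^{-1}\bM(\bW^{-1})\tp$, and
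\[
(\bD-\bM)\bT=\bW(\bm\Theta-\bM')\bW^{-1}.
\]
The matrix $\bm\Theta-\bM'$ is normal, so its spectral radius equals its norm. This is at least $\zeta_*$, as seen on the kernel of $\bM'$. Since similar matrices have the same spectral radius, $\norm{(\bD-\bM)\bT}\ge\zeta_*$.

Let $\bPi$ project on the right singular vectors of $\bK$ whose indices satisfy $s_i\ge\varepsilon$, and take $\bG=\bT\bPi$ and $\bB=\bT(\bI-\bPi)/\varepsilon$. Then $\sigma_i(\bD\bG)\le s_i$, $\norm{\bD\bB}\le1$ and $\bG\bG\tp+\varepsilon^2\bB\bB\tp=\bT^2$, which proves (a).

For (b), take the skew-symmetric example, in which now $\bB=\mathbf0$. Rescale $\bD$ and $\bG$ inversely so that $\bL=\bD$ has norm one, and let $\bg_1,\dots,\bg_N$ be the columns of $\sqrt N\bG$. Let $\chi$ be smooth, equal to one on the unit ball, and supported in the ball of radius two. For points $\xx_j^0$ more than $4R$ apart, define
\[
H(\xx)=\sum_{j=1}^N\chi\Big(\frac{\xx-\xx_j^0}{R}\Big)\,\bg_j\cdot(\xx-\xx_j^0).
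\]
The Hessian of $H$ is $O(1/R)$. Choose $R\ge\max_j|\bL\bg_j|+\sqrt N\zeta_*$ large enough that $\nabla H$ is $1$-Lipschitz.

On the ball of radius $R$ about $\xx_j^0$ the gradient equals $\bg_j$. The $m=N$ sequences $\xx_j^k=\xx_j^0+k\Delta t\,\bL\bg_j$ therefore have $\bE=\mathbf0$ and $\bX_t\bX_t\tp=(\bL\bG)(\bL\bG)\tp$. Suppose that a ROM with $\bM=\bU\hat{\bL}\bU\tp$ of rank at most $n$ had $\err(\xx,\xt)<\zeta_*$. Then $|\xx_j^k-\xt_j^k|<\sqrt N\zeta_*$ for all $j,k$, so each ROM trajectory stays in its ball and $\xt_j^k=\xx_j^0+k\Delta t\,\bM\bg_j$. By (a), this gives $\err(\xx,\xt)=|(\bL-\bM)\bG|\ge\zeta_*$, a contradiction.
\end{proof}

\end{document}
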